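# A dichotomy for subspace structure preservation along geodesics of SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-invariant Riemannian geodesic between two SPD matrices usually leaves a subspace that contains them, while a distinguished Thompson geodesic remains in their linear span. We ask how much more accurately the Riemannian geodesic can be followed by using the whole subspace. We prove that there are only two possibilities. Either the subspace is a Jordan algebra and contains the geodesic, or the worst-case Hilbert distance from the geodesic to the subspace is exactly the worst-case error of the Thompson geodesic. Finally, we construct $n\times n$ matrices with at most five nonzero entries per row for which any fixed improvement on this error requires $\Omega(n^2/\log^2 n)$ nonzero entries.

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices and $\mathbb S^n_{++}$ its cone of positive definite (SPD) elements. In the affine-invariant Riemannian metric $d_R$, the geodesic from $X$ to $Y$ is

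$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}.$$

If the endpoints are banded, Toeplitz, or Hankel, the intermediate points usually are not. Mostajeran et al. (2023, 2024) therefore propose to interpolate along a Thompson geodesic due to Nussbaum (1994),

$$X*_tY=\frac{\lambda_M^t-\lambda_m^t}{\lambda_M-\lambda_m}\,Y+\frac{\lambda_M\lambda_m^t-\lambda_m\lambda_M^t}{\lambda_M-\lambda_m}\,X.$$

Here $\lambda_M,\lambda_m$ are the extreme eigenvalues of $YX^{-1}$, and $X*_tY=\lambda_m^tX$ if they coincide. This curve preserves every subspace. Mostajeran et al. (2024) also give a sharp bound on the distance between the midpoints of the two curves.

The Thompson geodesic uses only the plane spanned by $X$ and $Y$. The subspace to be preserved may be much larger, and may even have codimension one. It is natural to ask how much closer to $X\#_tY$ one can get with an interpolation designed for the particular subspace.

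We show that, in the worst case, nothing is gained unless the Riemannian geodesic already preserves the subspace. For midpoints, the result is that every subspace $L$ meeting $\mathbb S^n_{++}$ satisfies

$$\sup_{\substack{X,Y\in L\cap\mathbb S^n_{++}\\ d_H(X,Y)\le R}}\ \inf_{W\in L\cap\mathbb S^n_{++}}d_H(X\#_{1/2}Y,W)=\begin{cases}0&\text{if $L$ is a Jordan algebra,}\\ \log\cosh(R/4)&\text{otherwise,}\end{cases}$$

for every $R>0$, where $d_H$ is Hilbert's projective metric. The second value depends on neither $L$ nor $n$, and it is the error guaranteed by $X*_{1/2}Y$.

Exact preservation is well understood. Jensen (1988) identified Jordan algebras as the subspaces containing $I$ that are closed under inversion; see also Bik et al. (2020). For other subspaces, specially designed means have been constructed by Bini et al. (2014), notably for Toeplitz matrices, and by Koufany (2026) for the Vinberg cone. Ahmad et al. (2025) and Ferri et al. (2026) show that geometric means of certain structured matrix sequences remain structured in an asymptotic sense. We are not aware of an earlier lower bound on the loss of structure that is uniform over subspaces.

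Section 2 fixes notation and recalls the elementary upper bound. Section 3 proves the dichotomy. Section 4 shows that the bound persists for sparse matrices even when extensive fill-in is allowed.

## 2. Distances to subspaces

We write $\le$ for the Loewner order, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$. All projections are orthogonal. The Hilbert and Thompson metrics are

$$d_H(X,Y)=\min\{\log(\beta/\alpha):\alpha,\beta>0,\ \alpha X\le Y\le\beta X\},\qquad d_T(X,Y)=\max_i|\log\lambda_i(YX^{-1})|.$$

Both are invariant under congruence. Moreover, $d_H$ is unchanged by rescaling either argument and does not increase on passing to principal submatrices. We have

$$\min_{c>0}d_T(X,cY)=\tfrac12d_H(X,Y),\qquad d_H(X,Y)\le\sqrt2\,d_R(X,Y).\tag{1}$$

A *structure* is a linear subspace $L\subseteq\mathbb S^n$ containing an SPD matrix. Its positive semidefinite and positive definite elements form the cones $L_+$ and $L_{++}$. For any of the three metrics, put $d(G,L)=\inf_{W\in L_{++}}d(G,W)$.

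We call $L$ *Jordan* if $ZX^{-1}Z\in L$ for all $Z\in L$ and $X\in L_{++}$. It suffices to check this for one $X$, which a congruence takes to $I$. Indeed, a subspace containing $I$ and closed under squaring is closed under $AB+BA$, hence under $ABA$ and under polynomials. Every function of a symmetric matrix is a polynomial in that matrix, so the subspace also contains inverses and real powers of its SPD elements. In particular, a Jordan structure contains $X\#_tY$ whenever $X,Y\in L_{++}$.

For $n\ge3$, the following structures are not Jordan.

- Matrices of bandwidth $w$, for $1\le w\le n-2$, since squaring can increase the bandwidth.
- Toeplitz matrices, since the square of the adjacency matrix of a path has nonconstant diagonal.
- Hankel matrices, since for $Z=e_1e_2^T+e_2e_1^T$ the matrix $ZX^{-1}Z$ has positive $(2,2)$ entry and zero $(1,3)$ entry.

Throughout, $R>0$ and $0<t<1$. Define

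$$\delta_t(R)=\log\max_{0\le s\le1}\frac{(1-s+se^R)^t}{1-s+se^{tR}}.\tag{2}$$

By strict concavity, $\delta_t(R)>0$ and the maximum is attained in $(0,1)$. A direct calculation gives $\delta_{1/2}(R)=\log\cosh(R/4)$. The following estimate is a standard instance of the Mond–Pečarić chord method (Furuta et al., 2005).

**Proposition 1.** *If $d_H(X,Y)\le R$, then*

$$X*_tY\le X\#_tY\le e^{\delta_t(R)}\,X*_tY.$$

*In particular, $d_H(X\#_tY,X*_tY)\le\delta_t(R)$.*

**Proof.** By congruence and scaling, assume $X=I$ and $\lambda_m=1$. The case $\lambda_M=1$ is trivial. Otherwise $X*_tY=\ell(Y)$, where $\ell$ is the chord of $x^t$ over $[1,\lambda_M]$. Let $\ell_R$ be the chord over $[1,e^R]$. Concavity and (2) give $\ell_R(x)\le\ell(x)\le x^t\le e^{\delta_t(R)}\ell_R(x)$ on $[1,\lambda_M]$. ∎

## 3. Optimality of the Thompson geodesic

**Theorem 2.** *Let $L$ be a structure that is not Jordan. For every $R>0$ and $0<t<1$,*

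$$\sup\{d_H(X\#_tY,L):X,Y\in L_{++},\ d_H(X,Y)\le R\}=\delta_t(R).\tag{3}$$

Proposition 1 gives the upper bound. For the lower bound, Section 3.1 identifies a configuration that forces equality if it occurs in $L$ or in a limit of congruent copies of $L$. Sections 3.2 and 3.3 show that a structure with no such configuration is Jordan.

### 3.1 Degenerations and certificates

A *degeneration* of $L$ is a structure that is a limit, in the Grassmannian, of subspaces $g_kLg_k^T$ with $g_k\in\mathrm{GL}(n,\mathbb R)$. This includes $L$ itself, and a degeneration of a degeneration is again a degeneration. The use of such limits to study convex cones goes back to Benzécri (1960).

We need one explicit construction. Let $\mathbb R^n=V_0\oplus\dots\oplus V_p$ be an orthogonal decomposition with projections $\Pi_i$. Write $Z_{ij}=\Pi_iZ\Pi_j$ and $Z^{(d)}=\sum_{i+j=d}Z_{ij}$, and set

$$\operatorname{gr}_dL=\{Z^{(d)}:Z\in L,\ Z^{(e)}=0\text{ for all }e<d\},\qquad \operatorname{gr}L=\bigoplus_d\operatorname{gr}_dL.$$

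With $g_\varepsilon=\sum_i\varepsilon^i\Pi_i$, each $Z$ in the definition of $\operatorname{gr}_dL$ satisfies $\varepsilon^{-d}g_\varepsilon Zg_\varepsilon\to Z^{(d)}$ as $\varepsilon\to0$. Since $\dim\operatorname{gr}L=\dim L$, we have $g_\varepsilon Lg_\varepsilon\to\operatorname{gr}L$. Thus $\operatorname{gr}L$ is a degeneration whenever it contains an SPD matrix.

For $A\in L_+$, let $L^A$ denote this construction with $V_0=\ker A$ and $V_1=\operatorname{ran}A$. Its parts of degrees zero and two are

$$L^A_0=\Pi_0L\Pi_0,\qquad L^A_2=\{Z\in L:Z=\Pi_1Z\Pi_1\}.\tag{4}$$

It contains the SPD matrix $X_{00}+A$ for any $X\in L_{++}$, so it is a degeneration.

We say that a structure is *split* by a projection $\Pi$ if it contains $\Pi Z\Pi$ and $(I-\Pi)Z(I-\Pi)$ whenever it contains $Z$. The structure $L^A$ is split by $\Pi_0$ and by $\Pi_1$.

**Definition.** A *certificate* for $L$ is a quadruple $(X,Z,\rho,\sigma)$, with $X,Z\in L$ and $\rho,\sigma$ positive semidefinite, such that

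$$-X\le Z\le X,\qquad Z\rho=0,\qquad \operatorname{ran}\sigma\subseteq\ker(X-Z)+\ker(X+Z),$$

$$\rho-\sigma\perp L,\qquad\langle\rho,X\rangle>0.$$

The structure $L$ is *tame* if none of its degenerations has a certificate.

For example, let $u=(e_1-e_3)/\sqrt2$ and $v=(e_1+e_3)/\sqrt2$. Then $(I,\ ve_2^T+e_2v^T,\ uu^T,\ vv^T)$ is a certificate for the tridiagonal $3\times3$ matrices. The pair $\rho,\sigma$ plays the role of the dual variables in optimal preconditioning; compare Forsythe and Straus (1955).

A certificate for $L$ gives one for $gLg^T$, with $\rho$ and $\sigma$ transformed by $g^{-T}$. Every degeneration of a tame structure is tame.

**Lemma 3.** *If $L$ is not tame, some degeneration of $L$ has a certificate with $X=I$.*

**Proof.** Let $(X,Z,\rho,\sigma)$ be a certificate for a degeneration $M$, and let $\Pi$ project onto $\operatorname{ran}X$. The inequalities $-X\le Z\le X$ imply $Z=\Pi Z\Pi$, so $X,Z\in M^X_2$. Choose $B\in M^X_0$ positive definite on $\ker X$.

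Then $(X+B,Z,\Pi\rho\Pi,\Pi\sigma\Pi)$ is a certificate for $M^X$. Indeed, $\Pi(\rho-\sigma)\Pi$ is orthogonal to the parts of degrees zero and one by its block form, and to the part of degree two by (4). The range condition holds because $\Pi$ maps $\ker(X\pm Z)$ into $\ker(X+B\pm Z)$. The other conditions are immediate. A congruence now takes the SPD matrix $X+B$ to $I$. ∎

We next turn a certificate into a pair of endpoints. Fix $s\in(0,1)$ attaining the maximum in (2). Given an SPD matrix $X$ and $-X\le Z\le X$, put

$$X'=(1-s)(X-Z)+s(X+Z),\qquad Y'=(1-s)(X-Z)+se^R(X+Z).\tag{5}$$

These matrices are SPD and satisfy $X'\le Y'\le e^RX'$. When $X=I$ they commute, and $X'\#_tY'=h(Z)$, where

$$h(z)=\big[(1-s)(1-z)+s(1+z)\big]^{1-t}\big[(1-s)(1-z)+se^R(1+z)\big]^t.$$

Since $h(-1)=2(1-s)$, $h(1)=2se^{tR}$ and $h(0)=(1-s+se^R)^t$, we have

$$h(0)=e^{\delta_t(R)}\,\bar h,\qquad\text{where }\ \bar h=\tfrac12\big(h(1)+h(-1)\big).\tag{6}$$

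**Proposition 4.** *If $L$ is not tame, then (3) holds.*

**Proof.** By Lemma 3, there are congruent copies $L_k$ of $L$ converging to a structure $M$ with a certificate $(I,Z,\rho,\sigma)$. Normalize $\operatorname{tr}\rho=1$. Since $I,Z\in M$, we also have $\operatorname{tr}\sigma=1$ and $\langle\sigma,Z\rangle=\langle\rho,Z\rangle=0$. Thus $\sigma$ gives weight $1/2$ to each of the eigenvalues $\pm1$ of $Z$, while $\rho$ gives all its weight to the eigenvalue $0$. Hence

$$\langle\rho,h(Z)\rangle=h(0),\qquad\langle\sigma,h(Z)\rangle=\bar h.$$

Choose $X_k,Z_k\in L_k$ tending to $I,Z$. For large $k$, after multiplying $Z_k$ by a factor tending to one, we have $-X_k\le Z_k\le X_k$. Form the pairs (5) and put $G_k=X_k'\#_tY_k'$. Then $G_k\to h(Z)$.

Let $\eta$ exceed the supremum in (3), which is the same for $L_k$ as for $L$. There are SPD matrices $W_k\in L_k$ with $W_k\le G_k\le e^\eta W_k$. A subsequence converges to some $W\in M$ with $W\le h(Z)\le e^\eta W$. Therefore

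$$h(0)\le e^\eta\langle\rho,W\rangle=e^\eta\langle\sigma,W\rangle\le e^\eta\,\bar h.$$

By (6), $\eta\ge\delta_t(R)$. Together with Proposition 1, this proves (3). ∎

### 3.2 Kernels in tame structures

Our aim here is to show that every element of a tame structure has the same kernel as a positive semidefinite element. Certificates will come from the next lemma. It is a conic form of the classical fact that a longest chord of a convex body in a given direction has parallel supporting hyperplanes at its ends.

**Lemma 5.** *Let $Z\in L$, and let $\tau\ge0$ satisfy $\langle\tau,A\rangle>0$ for every nonzero $A\in L_+$. Then $\langle\tau,X\rangle$ attains its minimum on $\{X\in L:-X\le Z\le X\}$. For every minimizer $X$ there is $\sigma\ge0$ with*

$$\tau-\sigma\perp L,\qquad\operatorname{ran}\sigma\subseteq\ker(X-Z)+\ker(X+Z).$$

**Proof.** The feasible set is a closed subset of $L_+$, on which the objective has compact sublevel sets. A large multiple of an element of $L_{++}$ is strictly feasible. The minimum is therefore attained, and the Karush–Kuhn–Tucker conditions hold at every minimizer. They give $S_+,S_-\ge0$ with $\tau-S_+-S_-\perp L$ and $(X\pm Z)S_\pm=0$. Take $\sigma=S_++S_-$. ∎

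**Lemma 6.** *Let $L$ be tame and $Z\in L$.*

*(a) If $Z\ne0$, there is a nonzero $A\in L_+$ with $\ker Z\subseteq\ker A$.*

*(b) If $L$ is split by $\Pi$ and $C=(I-\Pi)Z\Pi\ne0$, there is a nonzero $A\in L_+$ with $\ker C\subseteq\ker A$.*

**Proof.** (a) If there is no such $A$, the projection $\tau$ onto $\ker Z$ satisfies the hypothesis of Lemma 5. A minimizer $X$ is nonzero because $Z\ne0$. Then $(X,Z,\tau,\sigma)$ is a certificate, contradicting tameness.

(b) Since $L$ is split, we may replace $Z$ by $C+C^T\in L$. Suppose there is no such $A$. Then the projection $\tau$ onto $\ker C$ satisfies the hypothesis of Lemma 5. We have $\tau=\rho+(I-\Pi)$, where $\rho$ projects onto $\ker C\cap\operatorname{ran}\Pi$. Note that $Z\rho=0$.

Congruence by $D=2\Pi-I$ preserves $L$, fixes $\tau$, and changes the sign of $Z$. By averaging, we can choose a minimizer with $DXD=X$. Let $\sigma$ be given by Lemma 5. The reflection $D$ exchanges $\ker(X-Z)$ and $\ker(X+Z)$. Their sum is therefore invariant under $\Pi$ and contains the range of $\Pi\sigma\Pi$. Also,

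$$\rho-\Pi\sigma\Pi=\Pi(\tau-\sigma)\Pi\perp L,$$

because $\Pi L\Pi\subseteq L$.

Finally, $\Pi X\Pi\ne0$, since otherwise $-X\le Z\le X$ would force $Z\Pi=0$. Thus $\langle\rho,X\rangle=\langle\tau,\Pi X\Pi\rangle>0$. It follows that $(X,Z,\rho,\Pi\sigma\Pi)$ is a certificate, again a contradiction. ∎

We use two standard facts about the cone $E_+$ of positive semidefinite matrices in a subspace $E$; see Ramana and Goldman (1995). Every element is a finite sum of generators of extreme rays. If $F$ is such a generator, then

$$H\in E,\quad\ker F\subseteq\ker H\quad\Longrightarrow\quad H\in\mathbb RF,\tag{7}$$

since $F\pm\varepsilon H\in E_+$ for small $\varepsilon$.

**Lemma 7.** *Let $L$ be tame, let $A\in L_+$, and let $\Pi$ project onto $\ker A$. Every positive semidefinite element of $\Pi L\Pi$ belongs to $\Pi L_+\Pi$.*

**Proof.** Let $B\in L$ with $\Pi B\Pi\ge0$. Take $V_1=\operatorname{ran}(\Pi B\Pi)$, $V_2=\operatorname{ran}A$ and $V_0=(V_1\oplus V_2)^\perp$. For this decomposition,

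$$B^{(0)}=B^{(1)}=0,\qquad B^{(2)}=B_{11}+B_{02}+B_{20},$$

and $B_{11}=\Pi B\Pi$ is positive definite on $V_1$. Put

$$E=\operatorname{gr}_0L\oplus\operatorname{gr}_2L\oplus\operatorname{gr}_4L.$$

For $X\in L_{++}$ and large $c$, the matrix $T=X_{00}+B^{(2)}+cA\in E$ is SPD, by a Schur complement. Hence $\operatorname{gr}L$ is a degeneration of $L$ and is tame.

Each $H\in E$ is block diagonal, $H=\widehat H+H_{11}$, with $\widehat H$ acting on $V_0\oplus V_2$. Let $\theta$ be the linear involution of $E$ that changes the sign of the part of degree two. Writing $D_i=I-2\Pi_i$, we have

$$\theta H=D_2(\widehat H-H_{11})D_2,\qquad\ker\theta H=D_2\ker H.\tag{8}$$

We claim that if $F$ generates an extreme ray of $E_+$ and $F_{11}\ne0$, then $\widehat F=0$. By Lemma 6(a), there is a nonzero $H\in(\operatorname{gr}L)_+$ with $\ker\theta F\subseteq\ker H$. Since $\theta F$ commutes with $D_1$, we may replace $H$ by $(H+D_1HD_1)/2$ and assume $H\in E_+$. Now (8) gives $\ker F\subseteq\ker\theta H$. By (7), $\theta H=\mu F$ with $\mu\ne0$. In blocks,

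$$-H_{11}=\mu F_{11},\qquad D_2\widehat HD_2=\mu\widehat F.$$

The first equation gives $\mu<0$. The second then gives $\widehat F=0$, proving the claim.

Write $T$ as a sum of generators of extreme rays of $E_+$. By the claim, those with nonzero $(1,1)$ block sum to $T_{11}=B_{11}$. Hence $B_{11}\in\operatorname{gr}_2L$. There is thus $\widetilde B\in L$ with $\widetilde B^{(0)}=\widetilde B^{(1)}=0$ and $\widetilde B^{(2)}=B_{11}$.

For large $c$, the matrix $\widetilde B+cA$ annihilates $V_0$ and is positive definite on $V_1\oplus V_2$. It lies in $L_+$, and its compression by $\Pi$ is $\Pi B\Pi$. ∎

**Proposition 8.** *If $L$ is tame, then for every $Z\in L$ there is $A\in L_+$ with $\ker A=\ker Z$.*

**Proof.** Let $N=\ker Z$. Choose $A$ of maximal rank among the elements of $L_+$ that annihilate $N$, and let $\Pi$ project onto $\ker A$. By maximality, every element of $L_+$ that annihilates $N$ also annihilates $\ker A$.

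It follows that no nonzero positive semidefinite element of $\Pi L\Pi$ annihilates $N$. Indeed, Lemma 7 would write it as $\Pi B\Pi$ with $B\in L_+$. The quadratic form of $B$ would vanish on $N$, giving $BN=0$ and hence $B\Pi=0$.

Suppose that $Z\Pi\ne0$. If $\Pi Z\Pi\ne0$, apply Lemma 6(a) to this element of $L^A$. Otherwise $C=(I-\Pi)Z\Pi$ is nonzero and $C+C^T\in L^A$, so Lemma 6(b) applies to $L^A$. In either case we obtain a nonzero positive semidefinite element of $L^A$ that annihilates both $N$ and $\ker\Pi$. It belongs to $L^A_0=\Pi L\Pi$, which is impossible. Hence $Z\Pi=0$ and $\ker A=N$. ∎

### 3.3 Elements of least rank

Let $L$ be tame and let $r$ be the least rank of a nonzero element. By Proposition 8, this rank is attained in $L_+$.

**Lemma 9.** *If $P\in L_+$ has rank $r$ and $X\in L_{++}$, then $X^{-1/2}PX^{-1/2}$ is a multiple of a projection. Equivalently, $PX^{-1}P\in\mathbb RP$.*

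**Proof.** We first show that no $Z\in L$ has exactly $p$ positive eigenvalues with $0<p<r$. Otherwise choose such a $Z$ of least rank. Since its rank is at least $r$, it has a negative eigenvalue. Take $A\in L_+$ with the same kernel. On $\operatorname{ran}A$, let $-\nu$ be the negative eigenvalue of $A^{-1/2}ZA^{-1/2}$ closest to zero. By Sylvester's law of inertia, $Z+\nu A$ has $p$ positive eigenvalues and smaller rank, a contradiction.

Now let $\mu$ be the least positive eigenvalue of $X^{-1/2}PX^{-1/2}$. Then $P-\mu X\in L$ has fewer than $r$ positive eigenvalues, so it has none. All nonzero eigenvalues of $X^{-1/2}PX^{-1/2}$ therefore equal $\mu$. ∎

**Lemma 10.** *Suppose that $I\in L$ and that $P\in L$ is a projection of rank $r$. Then $PLP=\mathbb RP$, and $L$ is split by $P$.*

**Proof.** For $Z\in L$ and small $\varepsilon$, Lemma 9 gives $P(I-\varepsilon Z)^{-1}P\in\mathbb RP$. Differentiating at zero yields $PZP\in\mathbb RP$.

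Put $Q=I-P\in L_+$. It remains to prove $QLQ\subseteq L$. The space $QLQ$ contains $Q$, so it is spanned by the generators $F$ of extreme rays of $(QLQ)_+$. Fix such an $F$. By Lemma 7, $F=QBQ$ with $B\in L_+$. Set $C=PBQ$. Positivity of $B$ gives $\ker F\subseteq\ker C$, and

$$F+C+C^T=B-PBP\in L.$$

If $C=0$, then $F\in L$. Otherwise, this identity shows that $C+C^T\in L^Q$. Lemma 6(b), applied to $L^Q$ with $\Pi=Q$, gives a nonzero positive semidefinite $H\in L^Q$ with $\ker C\subseteq\ker H$. In particular $H=QHQ$, so $H\in L$ by (4). Applying (7) in $QLQ$ shows that $H$ is a multiple of $F$. Hence $F\in L$. ∎

**Proposition 11.** *Every tame structure is Jordan.*

**Proof.** We use induction on $n$. After a congruence, $I\in L$. By Lemma 9, $L$ contains a projection $P$ of rank $r$. If $P=I$, then $L=\mathbb RI$ by Lemma 10; this covers $n=1$. Otherwise put $Q=I-P$, and regard $J=QLQ\subseteq L$ as a structure on $\operatorname{ran}Q$.

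The structure $J$ is tame. Indeed, suppose that $g_kJg_k^T$ converges to a structure $J'$ with a certificate. Extend $g_k$ by zero on $\operatorname{ran}P$. A subsequence of $(P+g_k)L(P+g_k)^T$ converges to a subspace $M$ that contains $P$ and $J'$ and satisfies $QMQ=J'$. Then $M$ is a degeneration of $L$, and the certificate for $J'$, extended by zero, is a certificate for $M$. This is impossible. By induction, $J$ is therefore closed under squaring.

Fix $Z\in L$. We must show that $Z^2\in L$. By Lemma 10,

$$PZ+ZP=Z+PZP-QZQ\in L.$$

For any $X\in L_{++}$, the same argument applies to $X^{-1/2}LX^{-1/2}$ and the projection proportional to $X^{-1/2}PX^{-1/2}$. It gives

$$PX^{-1}Z+ZX^{-1}P\in L.$$

Take $X=I-\varepsilon Z$ and differentiate at zero to obtain $PZ^2+Z^2P\in L$. Compressing by $P$ shows that $PZ^2P\in\mathbb RP$. With $C=PZQ$, we have

$$Z^2=(PZ^2+Z^2P)-PZ^2P+(QZQ)^2+C^TC.$$

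All terms except possibly the last belong to $L$.

Assume $C\ne0$. Since $CC^T=PZ^2P-(PZP)^2$ is a positive multiple of $P$, the matrix $C^TC$ is a multiple of the projection onto $(\ker C)^\perp$, which has rank $r$. By Lemma 6(b), there is a nonzero $A\in L_+$ with $\ker C\subseteq\ker A$. Minimality of $r$ forces $\ker A=\ker C$. By Lemma 9, $A$ is a multiple of the same projection. Thus $C^TC\in L$. ∎

**Proof of Theorem 2.** By Proposition 11, a structure that is not Jordan is not tame. Proposition 4 then gives (3). ∎

### 3.4 Midpoints and curvature

**Corollary 12 (Midpoints).** *If $L$ is not Jordan, then for every $R>0$,*

$$\sup\{d_T(X\#_{1/2}Y,L):X,Y\in L_{++},\ d_T(X,Y)\le R\}=\tfrac12\log\cosh(R/2).$$

*The matrix $\sqrt{\cosh(d_H(X,Y)/4)}\;X*_{1/2}Y$ always achieves an error no larger than this. Moreover, a structure whose Riemannian midpoints all lie within a fixed Riemannian distance of it must be Jordan.*

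**Proof.** By (1), $d_T(G,L)=\frac12d_H(G,L)$. Also, $d_H(X,Y)\le2R$ holds exactly when $d_T(X,cY)\le R$ for some $c>0$, and rescaling $Y$ only rescales the midpoint. The formula now follows from Theorem 2, and the second assertion from Proposition 1. For the last, use $d_H\le\sqrt2\,d_R$ and let $R\to\infty$. ∎

There is also an infinitesimal gap. The second fundamental form of $L_{++}$ at $X$ sends $Z$ to $-ZX^{-1}Z$ modulo $L$. We measure it in the Thompson norm $\|Z\|_X=\|X^{-1/2}ZX^{-1/2}\|$.

**Corollary 13 (Curvature gap).** *For every structure $L$,*

$$\sup_{\substack{X\in L_{++},\ Z\in L\\ \|Z\|_X\le1}}\ \inf_{W\in L}\|ZX^{-1}Z-W\|_X=\begin{cases}0&\text{if $L$ is Jordan,}\\ 1/2&\text{otherwise.}\end{cases}$$

**Proof.** The Jordan case is the definition. In general $0\le ZX^{-1}Z\le X$, so $W=X/2$ gives the upper bound. Suppose that $L$ is not Jordan and that $\eta$ exceeds the supremum. The limiting argument of Proposition 4 gives $W\in M$ with $\|Z^2-W\|\le\eta$, in the notation of that proof. Then $1=\langle\sigma-\rho,Z^2-W\rangle\le2\eta$. ∎

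These are worst-case statements, and it is essential that the base point may vary. The structures $\{\operatorname{diag}(x,x+\varepsilon y,y)\}$ are not Jordan for $\varepsilon>0$, but they approach a Jordan structure as $\varepsilon\to0$. Their errors on any fixed compact subset of $\mathbb S^3_{++}$ tend to zero, while the supremum (3) does not change.

The results also cover complex Hermitian structures, such as Hermitian Toeplitz matrices, since the usual real representation preserves $\#_t$, $d_H$ and $d_T$.

## 4. Sparsity and fill-in

For sparse data, one may be willing to accept additional nonzero entries in exchange for accuracy. Theorem 2 does not settle this case, because the approximant is now allowed to leave the structure of the endpoints. We treat it by an explicit construction.

Fix $0<\eta<\delta=\delta_t(R)$, and put

$$\kappa=\tanh\frac\delta2,\qquad\kappa'=\tanh\frac{\delta+\eta}4,\qquad\vartheta=\frac{\kappa'}{\kappa}<1.$$

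Let $U_1,\dots,U_k$ be orthogonal $m\times m$ matrices and $U=U_k\cdots U_1$, with $U=I$ if $k=0$. On vectors $(x,y,z_0,\dots,z_k)\in(\mathbb R^m)^{k+3}$, consider the quadratic forms

$$X_\varepsilon=|x|^2+|y|^2+|z_0|^2+\varepsilon^{-2}\sum_{l=1}^k|z_l-U_lz_{l-1}|^2,\qquad Z=\sqrt2\,(x^Tz_0+y^Tz_k).\tag{9}$$

We identify these forms with their symmetric matrices.

**Proposition 14.** *For small $\varepsilon>0$, there are SPD matrices $X,Y\in\operatorname{span}\{X_\varepsilon,Z\}$, with $X\le Y\le e^RX$, that have the following property. If $W$ is SPD and $d_H(X\#_tY,W)\le\eta$, then its $(y,x)$ block satisfies*

$$\|cW_{yx}+U\|\le\vartheta\quad\text{for some }c>0.$$

**Proof.** Replace $z_1,\dots,z_k$ by the coordinates $\xi_l=(z_l-U_lz_{l-1})/\varepsilon$. This congruence leaves the principal submatrix on $(x,y)$ of every matrix unchanged. In the new coordinates $X_\varepsilon=I$, and as $\varepsilon\to0$ the form $Z$ tends to

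$$Z_0=\sqrt2\,z_0^T(x+U^Ty).$$

In the orthonormal coordinates $p=(x+U^Ty)/\sqrt2$ and $q=(x-U^Ty)/\sqrt2$, the matrix $Z_0$ exchanges $p$ and $z_0$ and annihilates the remaining coordinates. Thus $\|Z_0\|=1$, and the restriction of the form $h(Z_0)$ to $(x,y)$ is $\bar h|p|^2+h(0)|q|^2$. By (6), this is a positive multiple of

$$K=\begin{pmatrix}I&-\kappa U^T\\-\kappa U&I\end{pmatrix}.$$

In the new coordinates, let $X,Y$ be the pair (5) formed from $I$ and $Z/\|Z\|$. Then $X\#_tY\to h(Z_0)$. For small $\varepsilon$, its principal submatrix on $(x,y)$ is within Hilbert distance $(\delta-\eta)/2$ of $K$. The corresponding submatrix $W'$ of $W$ is therefore within $(\delta+\eta)/2$ of $K$. After rescaling $W$,

$$-\kappa'K\le W'-K\le\kappa'K.$$

This implies $|v^T(W'-K)u|\le\kappa'(u^TKu)^{1/2}(v^TKv)^{1/2}$ for all $u,v$. Taking $u=(x,0)$ and $v=(0,y)$ gives $\|W_{yx}+\kappa U\|\le\kappa'$. Divide by $\kappa$. ∎

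The conclusion persists if an identity block is appended to both $X$ and $Y$, since $d_H$ does not increase on principal submatrices.

**Corollary 15 (Prescribed fill-in).** *Let $L$ consist of the symmetric matrices supported on the diagonal and the edges of a graph. Let $i,j$ be distinct nonadjacent vertices in the same connected component, and put $L_{ij}=\{W\in\mathbb S^n:W_{ij}=0\}$. Then*

$$\sup\{d_H(X\#_tY,L_{ij}):X,Y\in L_{++},\ d_H(X,Y)\le R\}=\delta_t(R).$$

**Proof.** The upper bound follows from $L\subseteq L_{ij}$ and Proposition 1. For the lower bound, take $m=1$ and $U_l=1$. Place $x,z_0,\dots,z_k,y$ along a simple path from $i$ to $j$, and append an identity block on the other vertices. The matrices of Proposition 14 belong to $L$, and every $W$ within distance $\eta$ of $X\#_tY$ has $W_{ij}\ne0$. Let $\eta\to\delta$. ∎

For tridiagonal data, keeping only the corner entry $W_{1n}$ equal to zero thus has the same worst-case cost as staying in the span of the endpoints. Our last result allows the sparsity pattern to be chosen after the data are known.

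**Theorem 16 (Arbitrary fill-in).** *Let $0<\eta<\delta_t(R)$. There is $\gamma=\gamma(R,t,\eta)>0$ with the following property. For every $n\ge8$ there are $X,Y\in\mathbb S^n_{++}$ with $d_H(X,Y)\le R$, supported on a common pattern with at most five entries per row, such that every SPD matrix $W$ satisfying*

$$d_H(X\#_tY,W)\le\eta$$

*has at least $\gamma n^2/\log^2n$ nonzero entries.*

**Proof.** Let $k\ge1$ be the largest integer with $(k+3)2^k\le n$, and put $m=2^k$. Since $k+2\le\log_2n$ and $2(k+4)m>n$, we have $m>n/(2\log_2n+4)$. Use the factors of the fast Walsh–Hadamard transform,

$$U_l=I_{2^{l-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{k-l}}.$$

Each has two nonzero entries in every row and column, and every entry of their product $U$ is $\pm m^{-1/2}$. The diagonal blocks in (9) are multiples of the identity, so the joint pattern of $X_\varepsilon$ and $Z$ has at most five entries per row. Take $X,Y$ from Proposition 14 and append an identity block to reach size $n$.

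Suppose that $W_{yx}$ has $\zeta$ zero entries. Each contributes $1/m$ to the squared Frobenius norm of $cW_{yx}+U$. Hence

$$\frac\zeta m\le\|cW_{yx}+U\|_F^2\le m\vartheta^2.$$

Thus $W$ has at least $(1-\vartheta^2)m^2$ nonzero entries. ∎

For these pairs, $X*_tY$ has at most $5n$ nonzero entries and error at most $\delta_t(R)$, while any fixed improvement requires a nearly dense matrix. This contrasts with graph Laplacians, which have spectral approximations of any fixed accuracy with $O(n)$ nonzero entries (Batson et al., 2012).

## References

Ahmad, D., Khan, M.F., and Serra-Capizzano, S. (2025). Matrix-sequences of geometric means in the case of hidden (asymptotic) structures. *Mathematics*, 13, 393.

Batson, J., Spielman, D.A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41.

Benzécri, J.-P. (1960). Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France*, 88.

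Bik, A., Eisenmann, H., and Sturmfels, B. (2020). Jordan algebras of symmetric matrices. arXiv:2010.00277.

Bini, D.A., Iannazzo, B., Jeuris, B., and Vandebril, R. (2014). Geometric means of structured matrices. *BIT Numer. Math.*, 54.

Ferri, S., Loi, V., Serra-Capizzano, S., and Tento, G. (2026). Karcher means of structured matrices are asymptotically structured: a study via Schatten estimates for the additive Richardson iteration. arXiv:2611.27335.

Forsythe, G.E. and Straus, E.G. (1955). On best conditioned matrices. *Proc. Amer. Math. Soc.*, 6.

Furuta, T., Mićić Hot, J., Pečarić, J., and Seo, Y. (2005). *Mond–Pečarić Method in Operator Inequalities*. Element, Zagreb.

Jensen, S.T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.*, 16.

Koufany, K. (2026). Sparsity-preserving means on a homogeneous convex cone. arXiv:2609.07555.

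Mostajeran, C., Da Costa, N., Van Goffrier, G., and Sepulchre, R. (2023). Differential geometry with extreme eigenvalues in the positive semidefinite cone. arXiv:2304.07347.

Mostajeran, C., Da Costa, N., Van Goffrier, G., and Sepulchre, R. (2024). Geometric statistics with subspace structure preservation for SPD matrices. arXiv:2407.03382.

Nussbaum, R.D. (1994). Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations*, 7.

Ramana, M. and Goldman, A.J. (1995). Some geometric results in semidefinite programming. *J. Global Optim.*, 7.
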